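# A short proof that the Burdett–Johnson function is an extreme dual feasible function on ℝ

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Burdett–Johnson function $f_{BJ,1}$ with domain $\mathbb R$ is known to be an extreme maximal dual feasible function for every parameter $C\ge1$. Here this is proved directly from the definitions. A rounding inequality gives dual feasibility, and four packing patterns give maximality and extremality together. Superadditivity, symmetry, monotonicity, continuity and the interval lemma are not used. The known extremality results for vector packing functions of the form $g(\mathbf u^\top\mathbf x)$ are also reproved, with a simpler argument for extreme staircase functions $g$ without isolated points.

**Keywords:** Dual feasible functions; maximality; extremality; mixed-integer rounding; vector packing

## 1. Introduction

Dual feasible functions yield lower bounds for packing problems and valid inequalities for integer programs, see e.g. [Burdett, Johnson 1977], [Fekete, Schepers 2001], [Carlier, Néron 2007]. In the following definition, $D$ is either $[0,1]$ or $\mathbb R$. As usual, an indexed family may contain the same number several times.

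**Definition 1.** *A function $f:D\to D$ is a* dual feasible function (DFF) *if every finite family $(x_i)_{i\in I}$ in $D$ satisfies*
$$\sum_{i\in I}x_i\le1\ \Longrightarrow\ \sum_{i\in I}f(x_i)\le1 .$$
*A DFF $f$ is* maximal (an MDFF) *if the only DFF $g\ge f$ is $f$ itself. An MDFF $f$ is* extreme *if $2f=g+h$ with DFFs $g,h$ forces $g=h=f$.*

The main result of [Rietz, Alves, de Carvalho, Clautiaux 2013], its Proposition 1, is that $f_{BJ,1}$ is an extreme MDFF on $\mathbb R$ for all $C\ge1$. The proof there takes maximality from [Rietz, Alves, de Carvalho, Clautiaux 2012] and shows that $g$ and $h$ are maximal, superadditive and symmetric. It then treats integer $C$ with a lemma on additivity over intervals. For the other parameters it refers to a proof in [Rietz, Alves, de Carvalho 2012], with modifications.

Another proof is given in [Köppe, Wang 2018, Theorem 11 and Remark 4] by means of a two-slope theorem, see also [Köppe, Wang 2017]. That theorem covers a larger class of functions than the one considered here. It requires maximality to be known beforehand. Its proof uses the superadditivity and monotonicity of MDFFs, applies the interval lemma to each of the two slopes, and finally excludes jumps of $g$ and $h$.

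The proof in Section 2 needs no structure theory of MDFFs and quotes no result. It treats all $C\ge1$ at once, and maximality is one of its conclusions. Section 3 deals with the other extremality result of the 2013 paper, its Proposition 3.

Several underlying ideas are classical. Dual feasibility comes from the mixed-integer rounding inequality [Nemhauser, Wolsey 1990], and fixing coefficients by tight solutions is a standard polyhedral technique. Recovering a function from its behaviour near the origin parallels the fill-in of [Gomory, Johnson 1972] and the unique lifting arguments of [Dey, Wolsey 2010]. Here small negative items take the role of the continuous variable. The contribution of this note is the reduction of the maximality and extremality proofs to four explicit patterns.

## 2. The Burdett–Johnson function on the domain ℝ

Write $\mathsf{frac}(x):=x-\lfloor x\rfloor$. For $C\ge1$, the function due to [Burdett, Johnson 1977] is
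$$f_{BJ,1}(x):=\Big(\lfloor Cx\rfloor+\max\Big\{0,\frac{\mathsf{frac}(Cx)-\mathsf{frac}(C)}{1-\mathsf{frac}(C)}\Big\}\Big)\Big/\lfloor C\rfloor .$$
The maximum with $0$ is missing from the displayed formula in [Rietz, Alves, de Carvalho, Clautiaux 2013]. This is a misprint: Example 1 of that paper and [Köppe, Wang 2018] both use the function above.

It is convenient to rescale. Put
$$k:=\lfloor C\rfloor\ge1,\qquad r:=\mathsf{frac}(C),\qquad a:=1-r\in(0,1],$$
so that $C=k+r=k+1-a$.

**Definition 2.** *A* pattern *is a finite family $(t_i)_{i\in I}$ of real numbers, called* items, *whose sum is at most $C$. A function $G:\mathbb R\to\mathbb R$ is* valid *if $\sum_{i\in I}G(t_i)\le k$ for every pattern.*

Thus $g$ is a DFF if and only if $G(t):=k\,g(t/C)$ is valid. The rescaled form of $f_{BJ,1}$ is
$$F(t)=\lfloor t\rfloor+s(t),\qquad s(t):=\max\Big\{0,\frac{\mathsf{frac}(t)-r}{a}\Big\}.$$
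For every integer $q\ge1$, the number $-a/q$ has integer part $-1$ and fractional part $1-a/q$, so $s(-a/q)=1-1/q$. Hence
$$F(1)=1,\qquad F(-1)=-1,\qquad F(-a/q)=-1/q. \tag{1}$$

The following lemma is the usual mixed-integer rounding argument. It supplies the dual feasibility in Proposition 1.

**Lemma 1.** *The function $F$ is valid.*

*Proof.* For each $t\in\mathbb R$ there are $n\in\mathbb Z$ and $\sigma\ge0$ with
$$F(t)=n-\sigma\qquad\text{and}\qquad n-a\sigma\le t .$$
Indeed, take $n=\lfloor t\rfloor$ and $\sigma=0$ if $\mathsf{frac}(t)\le r$, and take $n=\lfloor t\rfloor+1$ and $\sigma=(n-t)/a=1-s(t)$ otherwise.

Summing over a pattern gives $N\in\mathbb Z$ and $S\ge0$ with $\sum_iF(t_i)=N-S$ and $N-aS\le k+1-a$. If $N\le k$, then $N-S\le k$. If $N\ge k+1$, then $a(S-1)\ge N-k-1\ge a(N-k-1)$, and again $N-S\le k$. □

The main result can now be proved, in a form that covers maximality and extremality simultaneously.

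**Proposition 1.** *Let $C\ge1$. If $g,h:\mathbb R\to\mathbb R$ are DFFs with $g+h\ge2f_{BJ,1}$, then $g=h=f_{BJ,1}$. Consequently, $f_{BJ,1}:\mathbb R\to\mathbb R$ is an extreme MDFF.*

*Proof.* The rescaled functions $G,H$ are valid and satisfy $G+H\ge2F$. Therefore, at any point $t$,
$$G(t)\le F(t)\ \text{ and }\ H(t)\le F(t)\quad\Longrightarrow\quad G(t)=H(t)=F(t). \tag{2}$$

Let $q\ge1$ be an integer, and apply the validity of $G$ to the following three patterns in turn. Each inequality also holds for $H$, so (1) and (2) give the last column. The second and third rows use the conclusion of the first.

| Pattern | Sum | Inequality | Conclusion |
|---|---|---|---|
| $k$ items $1$ | $k$ | $k\,G(1)\le k$ | $G(1)=H(1)=1$ |
| $k+1$ items $1$, one item $-1$ | $k$ | $k+1+G(-1)\le k$ | $G(-1)=H(-1)=-1$ |
| $k+1$ items $1$, $q$ items $-a/q$ | $C$ | $k+1+q\,G(-a/q)\le k$ | $G(-a/q)=H(-a/q)=-1/q$ |

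Now let $t\in\mathbb R$ be arbitrary, and put $p:=\lceil q\,s(t)\rceil\ge0$. The fourth pattern consists of one item $t$, of items $\pm1$ adding up to the integer $k-\lfloor t\rfloor$, and of $p$ items $-a/q$. This is a pattern because its sum is
$$k+\mathsf{frac}(t)-ap/q\ \le\ k+\mathsf{frac}(t)-a\,s(t)\ \le\ k+r=C .$$
Validity and the table give $G(t)+(k-\lfloor t\rfloor)-p/q\le k$, that is,
$$G(t)\le\lfloor t\rfloor+p/q<F(t)+1/q .$$
As $q$ is arbitrary, $G(t)\le F(t)$. In the same way $H(t)\le F(t)$, and (2) yields $G=H=F$.

By Lemma 1, $f_{BJ,1}$ is a DFF. Taking $h=g$ in the assertion just proved shows that it is maximal, and taking $g+h=2f_{BJ,1}$ shows that it is extreme. □

**Remark:** The proof relies on negative items, which are not available on the domain $[0,1]$. On that domain $f_{BJ,1}$ is not extreme for $1<C<2$ [Rietz, Alves, de Carvalho 2012]. The next example shows the effect of negative items in the original scale, with the data of Example 1 of the 2013 paper.

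**Example 1.** *Let $C=9/7$, and let $g,h:\mathbb R\to\mathbb R$ be DFFs with $g+h=2f_{BJ,1}$. The single item $7/9$ forces $g(7/9)=h(7/9)=1$. Two such items and ten items $-1/18$ force $g(-1/18)=h(-1/18)=-1/10$. Finally, $11/18+7/9-7\cdot(1/18)=1$ shows that neither $g(11/18)$ nor $h(11/18)$ exceeds $7/10=f_{BJ,1}(11/18)$. Hence both equal $7/10$.*

## 3. Extreme functions for vector packing problems

This section is independent of Section 2. Vectors are compared componentwise, $\mathbf o$ is the zero vector, and $\mathbf w:=(1,\dots,1)^\top\in\mathbb R^m$. The next definition is that of [Rietz, Alves, de Carvalho, Clautiaux 2013], with each item listed as often as it is packed.

**Definition 3.** *A function $f:[0,1]^m\to[0,1]$ is a* vector packing DFF (VP-DFF) *if $\sum_if(\mathbf x_i)\le1$ for every finite family in $[0,1]^m$ with $\sum_i\mathbf x_i\le\mathbf w$. It is* maximal (a VP-MDFF) *if no other VP-DFF dominates it. A VP-MDFF $f$ is* extreme *if $2f=f_1+f_2$ with VP-MDFFs $f_1,f_2$ forces $f_1=f_2=f$.*

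Call $f$ *symmetric* if $f(\mathbf x)+f(\mathbf w-\mathbf x)=1$ for all $\mathbf x$. A symmetric VP-DFF is maximal, because any VP-DFF $\hat f\ge f$ satisfies
$$\hat f(\mathbf x)\le1-\hat f(\mathbf w-\mathbf x)\le1-f(\mathbf w-\mathbf x)=f(\mathbf x).$$

One classical fact is quoted, and it serves only to verify maximality. It is due to [Carlier, Néron 2007], see also [Alves, Clautiaux, de Carvalho, Rietz 2016, Theorem 2.1].

**Theorem 1.** *Every MDFF $g:[0,1]\to[0,1]$ satisfies $g(\lambda)+g(1-\lambda)=1$ for all $\lambda\in[0,1]$.*

The following statement comprises Propositions 2 and 3 of the 2013 paper. As there, the only property needed of a staircase function $g$ without isolated points in its graph is that each $\lambda\in[0,1]$ lies in an interval of positive length on which $g$ is constant. Points 1 and 3 and the restriction to the diagonal follow that paper. The simplification is in point 2, where a componentwise maximum or minimum replaces an iterative procedure, so that no termination argument is required.

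**Proposition 2.** *Let $g:[0,1]\to[0,1]$ be an MDFF, and let $\mathbf u\in\mathbb R^m_+$ satisfy $\mathbf u^\top\mathbf w=1$. Then $f(\mathbf x):=g(\mathbf u^\top\mathbf x)$ is a VP-MDFF, and the following hold:*

1. *If $g$ is not extreme, then neither is $f$.*
2. *The function $f$ is extreme whenever $g$ is an extreme staircase function whose graph has no isolated points.*
3. *The condition on isolated points cannot be dropped from point 2.*

*Proof.* Since $\sum_i\mathbf x_i\le\mathbf w$ implies $\sum_i\mathbf u^\top\mathbf x_i\le1$, the function $f$ is a VP-DFF. It is symmetric by Theorem 1, and hence maximal.

*1.* Let $2g=g_1+g_2$ with different DFFs $g_1,g_2$. The two numbers $g_j(\lambda)+g_j(1-\lambda)$ are at most $1$ and add up to $2$, so both $g_j$ are symmetric. As above, the functions $f_j(\mathbf x):=g_j(\mathbf u^\top\mathbf x)$ are VP-MDFFs. Their mean is $f$, and they differ because $f_j(\lambda\mathbf w)=g_j(\lambda)$.

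*2.* Let $2f=f_1+f_2$ with VP-MDFFs $f_1,f_2$. The functions $\lambda\mapsto f_j(\lambda\mathbf w)$ are DFFs with mean $g$, so both equal $g$. Each $f_j$ is non-decreasing, since by maximality it equals the VP-DFF $\mathbf x\mapsto\sup\{f_j(\mathbf y):\mathbf o\le\mathbf y\le\mathbf x\}$. Consequently,
$$\mathbf y,\mathbf v\text{ comparable and }f(\mathbf y)=f(\mathbf v)\quad\Longrightarrow\quad f_1(\mathbf y)=f_1(\mathbf v). \tag{3}$$

Fix $\mathbf x\in[0,1]^m$ and put $\lambda:=\mathbf u^\top\mathbf x$. For some $\delta>0$, the function $g$ is constant on a subinterval $J$ of $[0,1]$ of the form $[\lambda,\lambda+\delta]$ or $[\lambda-\delta,\lambda]$. Let $\mathbf y,\mathbf z$ be points of the segment from $\mathbf x$ to $\lambda\mathbf w$ with $\|\mathbf y-\mathbf z\|_\infty\le\delta$. Let $\mathbf v$ be their componentwise maximum in the first case and their componentwise minimum in the second.

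Then $\mathbf u^\top\mathbf y=\mathbf u^\top\mathbf z=\lambda$ and $\mathbf u^\top\mathbf v\in J$, so (3) gives $f_1(\mathbf y)=f_1(\mathbf v)=f_1(\mathbf z)$. Dividing the segment into $\lceil1/\delta\rceil$ equal parts yields $f_1(\mathbf x)=f_1(\lambda\mathbf w)=g(\lambda)=f(\mathbf x)$. Hence $f_1=f_2=f$.

*3.* Let $m=2$ and $\mathbf u=(1/2,1/2)^\top$. For $j=1,2$, put
$$f_j(\mathbf x):=\begin{cases}0,&x_1+x_2<1,\\ x_j,&x_1+x_2=1,\\ 1,&x_1+x_2>1.\end{cases}$$
Consider a family with sum at most $\mathbf w$. If one member has $x_1+x_2>1$, then all others have $x_1+x_2<1$, and the values of $f_j$ add up to $1$. Otherwise $f_j(\mathbf x)\le x_j$ for every member, and the values add up to at most $1$. Thus $f_1,f_2$ are VP-DFFs. They are symmetric, and hence maximal.

The function $g(\lambda):=f_1(\lambda\mathbf w)$ is a symmetric DFF and therefore an MDFF. It is the staircase function of [Fekete, Schepers 2001] with the values $0$, $1/2$, $1$ for $\lambda<1/2$, $\lambda=1/2$, $\lambda>1/2$, respectively. It is extreme, because every DFF on $[0,1]$ has values in $[0,1]$ and is at most $1/2$ at $1/2$. However, $2g(\mathbf u^\top\mathbf x)=f_1(\mathbf x)+f_2(\mathbf x)$ for all $\mathbf x$, and $f_1\ne f_2$. □

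## 4. Conclusions

For the domain $\mathbb R$ and every $C\ge1$, the dual feasibility, maximality and extremality of $f_{BJ,1}$ follow from one rounding inequality and four patterns. After rescaling, three patterns fix the values at $1$, $-1$ and $-a/q$, and the fourth fixes all remaining values. For vector packing functions built from extreme staircase functions without isolated points, extremality follows by moving to the diagonal along a straight segment.
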